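# A Relative-Error $N\log N$ Law for Estimating Concave Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_p(P,Q)$ be the optimal transport cost for $|x-y|^p$ on $[0,1]^d$, where $0<p<1$. We estimate it from $N$ samples of each measure, with no regularity assumptions. For every $\delta>0$ we construct an estimator whose error at every pair $(P,Q)$ is at most $\delta T_p(P,Q)$, plus a $\delta$-dependent multiple of the errors of the empirical measures on $N\log N$ samples, plus an almost parametric term. For $d>2p$ and each fixed $\delta\in(0,1)$, the optimal additive error at relative tolerance $\delta$ has exact order
$$(N\log N)^{-p/d},$$
whereas plug-in stays at $N^{-p/d}$. The tolerance cannot be removed. For $d\ge3$ and $0<p\le1$, the ordinary minimax risk is at least of order $(N(\log N)^{2/3})^{-p/d}$.

**Keywords.** Concave transport cost; minimax estimation; relative error; dyadic partitions; moment matching.

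**MSC 2020.** Primary 62G05; Secondary 49Q22, 62C20.

## 1 Introduction

Let $\mathcal P_d$ be the set of Borel probability measures on $[0,1]^d$, and put
$$T_p(P,Q):=\inf_{\pi\in\Pi(P,Q)}\int|x-y|^p\,d\pi(x,y),\qquad \eta_N:=(N\log N)^{-1/d}.$$
For $p\ge1$ this is $W_p^p$. For $0<p<1$ it is the concave cost studied by Gangbo and McCann [7], and it is itself a metric. We observe $N$ independent samples from each of $P$ and $Q$.

On a finite alphabet or a tree, transport costs can be estimated as if there were $N\log N$ samples [9, 18, 19]. Churilov [4] asserts the same for the Euclidean $W_p$ when $p\ge1$ and $d>2p$. His argument starts from a dyadic tree surrogate and from the local classes $\{W_p\le A\eta_N\}$.

Neither starting point yields an estimate with small relative error. The comparison with the tree [4, Proposition 5.2] fails, because adjacent grid points on opposite sides of a midplane have tree distance $1/2$. On the local class, the rate $\eta_N$ is already attained by the estimator $0$.

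This suggests a question. *Is there a Euclidean transport cost for which a dyadic surrogate can be made arbitrarily accurate, so that the cost can be estimated with small relative error on classes just above the $N\log N$ scale?* We show that every concave power has this property.

**Informal main theorem.** Let $0<p<1$ and $d>2p$, and fix $\delta\in(0,1)$. The smallest $\varepsilon_N$ for which some estimator satisfies
$$\mathbb E|\widehat T-T_p(P,Q)|\le\delta\,T_p(P,Q)+\varepsilon_N\qquad\text{for all }P,Q\in\mathcal P_d$$
has order $\eta_N^p$. If $\delta=0$ and $d\ge3$, it is larger by at least a power of $\log N$.

**Proof strategy.** The argument has three layers.

1. *An almost isometric surrogate.* We keep every $m$-th level of a randomly shifted dyadic grid and solve an exact transport problem inside each retained cube. For $p<1$ the expected distortion is $1+O(1/m)$.
2. *Estimation of the local problems.* Each local cost is a Lipschitz function of boundedly many cell masses. We convert Poisson counts exactly into Gaussian observations and then deconvolve.
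3. *Lower bounds.* A paired model settles each fixed $\delta>0$. For $\delta=0$ we build measures that behave like a flow network on a hypercube.

**Organization.** Section 2 reviews earlier bounds and states the results. Sections 3–5 prove the upper bounds, Section 6 the matching lower bounds, and Section 7 the failure at zero tolerance.

## 2 Earlier bounds and main results

Let $P_M$ be the empirical measure of $M$ samples from $P$. Define
$$\mathcal E_M(P):=\mathbb E\,T_p(P_M,P),\qquad \mathfrak R_N(\delta):=\inf_{\widehat T}\sup_{P,Q\in\mathcal P_d}\Big\{\mathbb E|\widehat T-T_p(P,Q)|-\delta\,T_p(P,Q)\Big\}.$$
Thus $\mathfrak R_N(0)$ is the usual minimax absolute risk. Constants depend on $d$ and $p$, and on other parameters only where indicated.

### 2.1 Previously known bounds

For $p\le1$ the plug-in error is at most $\mathcal E_N(P)+\mathcal E_N(Q)$, which is $O(N^{-p/d})$ when $d>2p$ [6]. This order is attained when $P=Q$ is uniform. The target is then zero, so a relative tolerance does not help plug-in.

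Niles-Weed and Rigollet [16] proved the lower bound $\eta_N$ for $W_p$ with $p\ge1$ and $d>2p$. Liang [15] obtained lower bounds for Hölder-type integral probability metrics, and Kato and Wang [12] recently determined the rates for $W_p$ under a separation constraint. These results leave logarithmic gaps. Relative-error estimation is closely related to tolerant testing, for which see [11].

The logarithmic gain for the $L_1$ distance is due to Valiant and Valiant [18] and Jiao, Han and Weissman [9]. Wang, Cai and Li [19] treated trees. For $p<1$, the cost $T_p$ is known to be equivalent to wavelet and random-tree sums [5, 13, 17]. Those surrogates lose a fixed constant factor, so they do not give a prescribed relative accuracy.

### 2.2 Main results

The first theorem compares one estimator, pair by pair, with empirical measures built from $N\log N$ samples.

**Theorem 2.1 (Sample-size enlargement at every pair).** *Let $d\ge1$, $0<p<1$ and $0<\gamma<1/2$. There is $C=C(d,p,\gamma)$ such that, for every $\delta\in(0,1]$ and $N\ge3$, some estimator satisfies*
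$$\mathbb E|\widehat T-T_p(P,Q)|\le\delta\,T_p(P,Q)+e^{C/\delta}\Big(\mathcal E_M(P)+\mathcal E_M(Q)+N^{-1/2+\gamma}\Big)$$
*for all $P,Q\in\mathcal P_d$, where $M=\lceil N\log N\rceil$.*

The estimator has no resolution parameter. If both supports have covering numbers $O(\varepsilon^{-s})$ with $s>2p$, and $\gamma<1/2-p/s$, its additive error is $O_\delta((N\log N)^{-p/s})$ by Lemma 3.3. It needs no knowledge of the supports.

**Theorem 2.2 (Exact relative-error law).** *Let $0<p<1$, $d>2p$ and $\delta\in(0,1)$. For all sufficiently large $N$,*
$$\mathfrak R_N(\delta)\asymp_{d,p,\delta}(N\log N)^{-p/d}.$$

The condition $d>2p$ is automatic for $d\ge2$. For the analogues of the local classes in [4], set
$$\mathfrak M_N(r):=\inf_{\widehat T}\ \sup_{T_p(P,Q)\le r}\mathbb E|\widehat T-T_p(P,Q)|.$$

**Corollary 2.3 (Threshold for local estimation).** *Let $0<p<1$ and $d>2p$. For all sufficiently large $N$ and all $r>0$,*
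$$c\min\{r,\eta_N^p\}\le\mathfrak M_N(r)\le\frac{Cr}{\log(e+r/\eta_N^p)}.$$
*Hence $\mathfrak M_N(r_N)=o(r_N)$ if and only if $r_N/\eta_N^p\to\infty$.*

The last result shows that, for $d\ge3$, the constant in Theorem 2.2 must diverge as $\delta\to0$.

**Theorem 2.4 (The tolerance is necessary).** *Let $d\ge3$ and $0<p\le1$. There are $c,C>0$ such that, for all sufficiently large $N$, every integer $1\le g\le(\log N)^{1/3}$ and every $0\le\delta\le e^{-Cg^2}$,*
$$\mathfrak R_N(\delta)\ge c\Big(\frac{g}{N\log N}\Big)^{p/d}.$$
*In particular, $\mathfrak R_N(0)\gtrsim\big(N(\log N)^{2/3}\big)^{-p/d}$.*

At the endpoint $p=1$ this contradicts the upper bound asserted in [4, Theorem 2.2]. No result of [4] is used below.

## 3 An almost isometric dyadic surrogate

In Sections 3–6 we assume $0<p<1$. For a compactly supported signed measure $\mu$ of total mass zero, let
$$\|\mu\|:=\sup\Big\{\int f\,d\mu:\ |f(x)-f(y)|\le|x-y|^p\Big\}.$$
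Kantorovich–Rubinstein duality gives $T_p(P,Q)=\|P-Q\|$.

Let $\xi$ be uniform on $[0,1)^d$. For $j\in\mathbb Z$, let $\mathcal D_j$ consist of the cubes $2^{-j}(v+[0,1)^d)-\xi$ with $v\in\mathbb Z^d$. For $j<0$ a single such cube contains $[0,1]^d$. Let $I_j(x,y)$ indicate that $x$ and $y$ lie in different cubes of $\mathcal D_j$.

**Lemma 3.1 (Random cuts).** *For $x,y\in[0,1]^d$,*
$$\mathbb E\sum_{j\ge0}2^{-jp}I_j(x,y)\le C|x-y|^p.$$

*Proof.* We have $\mathbb EI_j\le\min\{1,\sqrt d\,2^j|x-y|\}$. Split the sum at $2^{-j}=|x-y|$. Since $0<p<1$, both parts are geometric and are dominated by their terms at the split. ∎

Fix an integer $m\ge1$. Choose $j_0$ uniformly in $\{-m,\dots,-1\}$, independently of $\xi$, and retain the levels $\mathcal J:=\{j_0,j_0+m,j_0+2m,\dots\}$. The *children* of $B\in\mathcal D_j$ are its $2^{md}$ subcubes in $\mathcal D_{j+m}$. Writing $c_B$ for the center of $B$, define
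$$\mu_B:=\sum_{B'\text{ child of }B}\mu(B')(\delta_{c_{B'}}-\delta_{c_B}),\qquad \Sigma(\mu):=\sum_{j\in\mathcal J}\sum_{B\in\mathcal D_j}\|\mu_B\|.$$

Decompositions into local transport problems go back to Indyk [8]; see also [1]. The random choice of levels is Baker's shifting device [3]. Kalton [10] proved related almost isometric decompositions in Banach space theory.

**Proposition 3.2 (Distortion of the surrogate).** *For $\mu=P-Q$ with $P,Q\in\mathcal P_d$,*
$$\|\mu\|\le\Sigma(\mu)\quad\text{always},\qquad \mathbb E\,\Sigma(\mu)\le(1+C/m)\|\mu\|.$$

*Proof.* Put $\mu^{(j)}:=\sum_{B\in\mathcal D_j}\mu(B)\delta_{c_B}$. Then $\sum_{B\in\mathcal D_j}\mu_B=\mu^{(j+m)}-\mu^{(j)}$. Also $\mu^{(j_0)}=0$ and $\|\mu-\mu^{(j)}\|\to0$. Telescoping gives the first inequality.

If $\pi$ is an optimal coupling, then $\Sigma(\mu)\le\int\Sigma(\delta_x-\delta_y)\,d\pi$. It therefore suffices to treat $\mu=\delta_x-\delta_y$ with $x\ne y$.

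Let $j\ge0$ be the first retained level that separates $x$ from $y$. Retained levels before $j-m$ contribute nothing. Level $j-m$ contributes at most $|x-y|^p+(\sqrt d\,2^{-j})^p$. Each retained level $i\ge j$ contributes at most $2(\sqrt d\,2^{-i})^p$. Thus
$$\Sigma(\delta_x-\delta_y)\le|x-y|^p+C\sum_{i\ge0}\mathbf 1\{i\in\mathcal J\}\,2^{-ip}I_i(x,y).$$
Each $i\ge0$ is retained with probability $1/m$, so Lemma 3.1 finishes the proof. ∎

Set $\psi_M(a):=\min\{a,\sqrt{a/M}\}$ and
$$\Lambda_M(P):=\mathbb E\sum_{j\ge0}2^{-jp}\sum_{B\in\mathcal D_j}\psi_M(P(B)).$$

**Lemma 3.3 (Dyadic form of the empirical error).** *For every $P\in\mathcal P_d$,*
$$c\,\mathcal E_M(P)\le\Lambda_M(P)\le C\big(\mathcal E_M(P)+M^{-1/2}\big).$$
*If $s>2p$ and, for all $\varepsilon\le1$, the support of $P$ is covered by $A\varepsilon^{-s}$ balls of radius $\varepsilon$, then $\mathcal E_M(P)\lesssim_{A,s}M^{-p/s}$.*

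*Proof.* For a difference $\mu$ of two measures in $\mathcal P_d$,
$$\|\mu\|\asymp\mathbb E\sum_{j\ge0}2^{-jp}\sum_{B\in\mathcal D_j}|\mu(B)|.$$
One direction is Proposition 3.2 with $m=1$. The other is Lemma 3.1 integrated against an optimal coupling.

Apply this to $\mu=P_M-P$. We always have $\mathbb E|\mu(B)|\le2\psi_M(P(B))$. Conversely, a centered binomial variable $Y$ of variance $v$ has $\mathbb EY^4\le v+3v^2$. Hölder's inequality then gives
$$\mathbb E|Y|\ge v^{3/2}(\mathbb EY^4)^{-1/2}\ge\tfrac12\min\{v,\sqrt v\}.$$
Hence $\mathbb E|\mu(B)|\ge c\,\psi_M(P(B))$ whenever $P(B)\le1/2$. At most one cube per level is heavier, and such cubes add $O(M^{-1/2})$ to $\Lambda_M$.

Under the covering assumption, Cauchy–Schwarz gives $\sum_{B\in\mathcal D_j}\psi_M(P(B))\lesssim\min\{1,\sqrt{2^{js}/M}\}$. Summing over $j$ proves the last claim. ∎

## 4 Lipschitz functions of Poisson means

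The local cost $\|\mu_B\|$ is not a sum over cells, so we need a multivariate estimator. We use band-limited approximation, in the spirit of Lepski, Nemirovski and Spokoiny [14], together with the classical Poisson representation of the noncentral chi-square law.

**Proposition 4.1 (Bias reduction).** *There is an absolute constant $C_0$ with the following property. Let $F:[0,\infty)^D\to\mathbb R$ be $1$-Lipschitz for the $\ell_1$ norm, with $F(0)=0$, and let $k\ge1$. There is $\widehat F:\mathbb Z_{\ge0}^D\to\mathbb R$ that vanishes at $0$, is $e^{C_0kD}$-Lipschitz in each coordinate, and satisfies*
$$|\mathbb E\widehat F(Z)-F(\lambda)|\le C_0\min\Big\{\|\lambda\|_1,\sqrt{D\|\lambda\|_1/k}\Big\}$$
*whenever the $Z_i\sim\mathrm{Poi}(\lambda_i)$ are independent.*

*Proof.* *Step 1: smoothing in the square root.* For an even Schwartz function $K$ on $\mathbb R$, define
$$S_Kf(\lambda):=\int f\big((\sqrt\lambda+y)^2\big)K(y)\,dy,\qquad \|K\|_*:=\|K\|_1+\|(yK)'\|_1.$$
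The quantity $\|K\|_*$ is invariant under the dilations $K\mapsto aK(a\,\cdot)$. We claim that $S_Kf$ is $\|K\|_*$-Lipschitz whenever $f$ is $1$-Lipschitz.

Put $h(y):=f(y^2)$, so that $S_Kf(u^2)=(h*K)(u)$. The derivative $h'$ is odd and $|h'(y)|\le2|y|$. For $u>0$ this gives
$$|(h*K)'(u)|\le\int|yK(y-u)-yK(y+u)|\,dy\le2u\|K\|_*.$$
For the second inequality, let $K_1(y):=yK(y)$ and write the difference as
$$K_1(y-u)-K_1(y+u)+uK(y-u)+uK(y+u).$$
The claim follows by the chain rule.

*Step 2: deconvolution.* Fix an even Schwartz probability density $\kappa$ whose Fourier transform $\widehat\kappa$ is supported in $[-1,1]$. Let $\zeta\sim\kappa$, and let $\kappa_k$ be the density of $\zeta/\sqrt k$. Define $K$ by
$$\widehat K(\omega)=\widehat\kappa(\omega/\sqrt k)\,e^{\omega^2/4}.$$
Then $K*\mathcal N(0,\frac12)=\kappa_k$. After dilation, $\widehat K$ becomes $\widehat\kappa(\omega)e^{k\omega^2/4}$. This function is supported in $[-1,1]$, and its derivatives of order at most three are $O(e^k)$. Hence $\|K\|_*\le e^{C_0k}$.

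For an integer $z\ge0$, let $\Gamma_z$ have the Gamma law with shape $z+\frac12$ and scale $1$. Set $Af(z):=\mathbb E\,S_Kf(\Gamma_z)$. Adding an independent standard exponential turns $\Gamma_z$ into $\Gamma_{z+1}$. So $A$ multiplies Lipschitz constants by at most $\|K\|_*$, and it clearly does the same to sup norms.

If $Z\sim\mathrm{Poi}(\lambda)$, then $\Gamma_Z$ has the law of $(\sqrt\lambda+\mathcal N(0,\frac12))^2$. Indeed, both have Laplace transform $(1+t)^{-1/2}e^{-\lambda t/(1+t)}$. Since $h*K$ is even, we obtain
$$\mathbb E\,Af(Z)=S_{\kappa_k}f(\lambda).$$

*Step 3: tensorization.* Let $G:=S_{\kappa_k}^{\otimes D}F$ and $\widehat F:=A^{\otimes D}F-G(0)$. Then $\widehat F$ has the stated Lipschitz constant, and $\mathbb E\widehat F(Z)=G(\lambda)-G(0)$. Taking $\lambda=0$ shows that $\widehat F(0)=0$.

Since $S_{\kappa_k}$ is an averaging operator, Step 1 shows that $G$ is $\|\kappa\|_*$-Lipschitz in each coordinate. The bias is therefore $O(\|\lambda\|_1)$. Moreover,
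$$|G(\lambda)-F(\lambda)|\le\sum_i\mathbb E\big|2\zeta\sqrt{\lambda_i/k}+\zeta^2/k\big|\le C\big(\sqrt{D\|\lambda\|_1/k}+D/k\big).$$
Using this at $\lambda$ and at $0$ gives the other bias bound when $\|\lambda\|_1\ge D/k$. Enlarge $C_0$ if necessary. ∎

## 5 The upper bounds

*Proof of Theorem 2.1.* Take $m=\lceil C/\delta\rceil$, so that Proposition 3.2 gives
$$\mathbb E|\Sigma(P-Q)-T_p(P,Q)|\le\delta\,T_p(P,Q).\tag{5.1}$$
Put $D:=2^{md+1}$ and $k:=\gamma\log N/(C_0D)$.

Suppose first that $k<1$, and use plug-in. By Jensen's inequality, $M\mathcal E_M(P)$ is nondecreasing in $M$. Hence $\mathcal E_N\le(M/N)\mathcal E_M\le C_\gamma D\,\mathcal E_M$, which suffices.

Now let $k\ge1$. Assume for the moment that the two sample sizes are independent $\mathrm{Poi}(N/2)$ variables, and condition on $\xi$ and $j_0$. Consider a retained cube $B\in\mathcal D_j$. The cost $\|(P-Q)_B\|$ is a positively homogeneous function of the $D$ masses that $P$ and $Q$ give to the children of $B$. Its $\ell_1$-Lipschitz constant is at most $C2^{-jp}$.

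Apply Proposition 4.1 to the corresponding counts and divide by $N/2$. The resulting estimator of $\|(P-Q)_B\|$ has bias at most
$$C_\gamma D\,2^{-jp}\big(\psi_M(P(B))+\psi_M(Q(B))\big).$$
It vanishes on cubes without samples, and it is $C2^{-jp}N^{\gamma-1}$-Lipschitz in each count.

Let $\widehat\Sigma$ be the sum of these estimators over all retained cubes. This series converges absolutely. Within one level the counts are independent and their variances sum to $N$. By the Efron–Stein inequality, the contribution of level $j$ has standard deviation at most $C2^{-jp}N^{\gamma-1/2}$.

Sum over the levels, noting that $j_0\ge-m$, and average over the grid. This gives
$$\mathbb E|\widehat\Sigma-\Sigma(P-Q)|\le C_\gamma D\,2^{mp}\big(\Lambda_M(P)+\Lambda_M(Q)+N^{\gamma-1/2}\big).$$
Combine this with (5.1) and Lemma 3.3.

To return to $N$ samples, draw the Poisson sizes artificially and output $0$ if either exceeds $N$. Otherwise output $\widehat\Sigma$ clipped to $[0,d^{p/2}]$. This adds $O(e^{-cN})$ to the risk. Averaging over the auxiliary randomness gives a nonrandomized estimator with no larger risk. ∎

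*Upper bounds in Theorem 2.2 and Corollary 2.3.* Choose $\gamma<1/2-p/d$ and use Lemma 3.3 with $s=d$. The risk is at most
$$\delta\,T_p(P,Q)+e^{C'/\delta}\eta_N^p.$$
This proves the upper bound in Theorem 2.2. For the corollary, write $r=A\eta_N^p$. If $A\ge e^{2C'}$, take $\delta=2C'/\log A$, which gives risk $O(r/\log A)$. Otherwise use the estimator $0$. ∎

## 6 Moment matching and the paired model

We use moment matching as in Wu and Yang [20], with explicit priors.

**Lemma 6.1 (Priors).** *Let $R\ge2$ and $0<\epsilon\le1/10$. There is $H=H(R,\epsilon)$ such that, for every integer $k\ge1$, there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[1,Hk^2]$ with the same first $k$ moments and the following properties.*

1. *$\nu_0\{0\}=0$, $\int_{x\ne1}x\,d\nu_0\le\epsilon$, and $\nu_1\{0\}\ge1-1/R-\epsilon$.*
2. *Their second moments are at most $CR$, with $C$ absolute.*
3. *For $\lambda\le(50Hk)^{-1}$, the two mixtures $\int\mathrm{Poi}(\lambda x)\,d\nu_i(x)$ are within $e^{-k}$ in $\ell_1$.*

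*Proof.* Let $\mathcal Y:=\{2\}\cup\{1,4,\dots,k^2\}$ and $A\ge2R$. On the nodes $\{0,1,R\}\cup A\mathcal Y$, consider the divided-difference weights
$$w(x):=\frac{(R-1)\prod_{y\in\mathcal Y}(-Ay)}{\prod_{x'\ne x}(x-x')}.$$
They annihilate polynomials of degree at most $k$. As $A\to\infty$, the weights at $0,1,R$ tend to $1-1/R,\,-1,\,1/R$, uniformly in $k$. At the other nodes,
$$|w(Ay)|\le\frac{4R}{(Ay)^2}\prod_{y'\in\mathcal Y\setminus\{y\}}|1-y/y'|^{-1}.$$
For $y=2$ the product is bounded. For $y=j^2$ it equals
$$\frac{2\,(k!)^2}{(k-j)!\,(k+j)!}\cdot\frac2{|j^2-2|}\le\frac8{j^2}.$$
Thus $\sum_y(Ay)^2|w(Ay)|\le CR$ and $\sum_yAy\,|w(Ay)|\le CR/A$.

Let $\nu_0$ and $\nu_1$ be the normalized negative and positive parts of $w$. Properties 1 and 2 hold for large $A$, with $H=2A$. Expanding the Poisson probabilities in powers of $x$ bounds the distance in property 3 by
$$\sum_{l>k}\frac{(2\lambda Hk^2)^l}{l!}\le\sum_{l>k}e^{-2l}\le e^{-k}.\qquad∎$$

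**Lemma 6.2 (Two priors).** *Consider two priors on pairs of finite measures on the cube with a common total mass, which may be random but is at least $2N$. Suppose the two mixture laws of the corresponding pairs of Poisson processes are within $1/N$ in total variation. Let $T\le T_{\max}$ be the transport cost between the normalized measures. Then every estimator based on $N$ samples of each satisfies*
$$2\sup\big\{\mathbb E|\widehat T-T|-\delta T\big\}\ge|\mathbb E_0T-\mathbb E_1T|-\delta(\mathbb E_0T+\mathbb E_1T)-CT_{\max}/N,$$
*where the supremum runs over the supports of the priors.*

*Proof.* Clip $\widehat T$ to $[0,T_{\max}]$. Except with probability $O(e^{-cN})$, each Poisson process supplies $N$ independent samples from its normalized intensity. Hence $|\mathbb E_0\widehat T-\mathbb E_1\widehat T|\le CT_{\max}/N$. On the other hand, $|\mathbb E_i\widehat T-\mathbb E_iT|$ is at most the supremum plus $\delta\,\mathbb E_iT$. ∎

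*Lower bounds in Theorem 2.2 and Corollary 2.3.* We use a version of the paired model of [4, Section 3] with variable pair masses. Let $0\le\delta<1$. Apply Lemma 6.1 with $R=2$, $\epsilon=(1-\delta)/40$ and $k=\lceil3\log N\rceil$. Put $\lambda:=(100Hk)^{-1}$ and $n:=\lceil2N/\lambda\rceil\asymp_\delta N\log N$.

For any $h\le cn^{-1/d}$, choose $2n$ points $x_i^\pm$ in the cube with mutual distances at least $h$ and $|x_i^+-x_i^-|=h$. Let the $X_i$ be independent with common law $\nu_0$ or $\nu_1$, and take the intensities
$$\lambda\sum_i\big(X_i\delta_{x_i^+}+\delta_{x_i^-}\big),\qquad\lambda\sum_i\big(\delta_{x_i^+}+X_i\delta_{x_i^-}\big).$$
The observations can be simulated from independent $\mathrm{Poi}(2\lambda X_i)$ counts. For large $N$ their two mixture laws are therefore within $ne^{-k}\le1/N$.

Every unit of unmatched mass must move at least $h$, and it can be moved within its pair. Thus
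$$T=h^p\,\frac{\sum_i|X_i-1|}{\sum_i(X_i+1)}\le h^p.$$
We have $\mathbb E_0T\le\epsilon h^p$. Since $\nu_1\{0\}\ge2/5$ and the common mean is at most $1.1$, Chebyshev's inequality gives $\mathbb E_1T\ge h^p/10$ for large $N$.

Lemma 6.2 now gives a lower bound $c(1-\delta)h^p$. For Theorem 2.2, take $h\asymp_\delta\eta_N$. For Corollary 2.3, take $\delta=0$ and $h^p=\min\{r,c\eta_N^p\}$. ∎

## 7 Failure of the law at zero tolerance

Throughout this section $d\ge3$ and $0<p\le1$. We construct finite measures in $\mathbb R^d$ and rescale them at the end.

Andoni, Naor and Neiman [2] used chains of atoms to simulate graphs in $\mathbb R^3$. Here the chains must also be economical: the random atoms have to carry a constant share of the mass and fill a constant share of the volume.

### 7.1 Networks as transport problems

A *link* $e$ is an oriented segment of length $2t_e$ from a node $z$ to a node $z'$, with midpoint $m_e$. It has a *price* $s_e\in[0,(2t_e)^p)$, a *capacity* $w_e$, and a *bias* $\theta_e\in[-w_e,w_e]$. Define $\sigma_e\in[0,t_e)$ by
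$$(t_e+\sigma_e)^p-(t_e-\sigma_e)^p=s_e.$$

The link places source mass $w_e$ on the segment at distance $\sigma_e$ on each side of $m_e$. It places target masses $w_e+\theta_e$ at $z$ and $w_e-\theta_e$ at $z'$. For a finite network, add these contributions and let $\widetilde T$ be the optimal transport cost from sources to targets. Put
$$T_*:=\sum_e2w_e(t_e-\sigma_e)^p,\qquad\nabla_eu:=u(z')-u(z).$$

**Lemma 7.1 (Two certificates).**

1. *If $\phi$ is a circulation with $|\theta_e-\phi_e|\le w_e$ for all $e$, then $\widetilde T\le T_*+\sum_es_e|\theta_e-\phi_e|$.*
2. *Let $u$ be a function on the nodes with $|\nabla_eu|\le s_e$ for all $e$. Suppose that*
$$|u(y)-u(z)|\le|m_e-y|^p-t_e^p\tag{7.1}$$
*whenever $z$ is an endpoint of $e$ and the node $y$ is not. Then $\widetilde T\ge T_*+\sum_e\theta_e\nabla_eu$.*

*Proof.* For part 1, let the sources of $e$ deliver $w_e+\theta_e-\phi_e$ to $z$ and the rest to $z'$. Conservation of $\phi$ gives the correct targets. Only mass $|\theta_e-\phi_e|$ needs to go to its farther endpoint, at extra cost $s_e$ per unit.

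For part 2, use the dual pair $u$ and $f(x):=\min_y\{|x-y|^p+u(y)\}$. By concavity, $(\rho-\sigma_e)^p-(t_e-\sigma_e)^p\ge\rho^p-t_e^p$ for $\rho\ge t_e$. The hypotheses therefore imply that, at each source, the minimum is attained at the nearer endpoint of its link. The dual value is then the stated expression. ∎

### 7.2 Boxes and circuits

A *box* is a closed axis-parallel cube. Its *terminals* are its lowest and highest corners. Lattices in a box are based at its lowest corner.

**Lemma 7.2 (Wiring).** *Arrange at most $a^d$ boxes of side $\ell\in\tau\mathbb N$ in a cubical array, with gaps and margins $\Delta\tau$ for an integer $\Delta$. They lie in a large box of side $a\ell+(a+1)\Delta\tau$. Suppose we are given fewer than $\Delta$ disjoint sets of terminals of the small and large boxes, called nets.*

*Then the nets can be connected by vertex-disjoint trees of $\tau$-lattice edges in the large box. Each tree meets the small boxes only in its own terminals and has at most $Ca^d(\ell/\tau+\Delta)$ edges.*

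*Proof.* Take $\tau=1$ and read coordinates modulo $\ell+\Delta$. The small boxes are translates of $[\Delta,\Delta+\ell]^d$. Every terminal is the lowest or highest corner of a translate of the gap cube $[0,\Delta]^d$.

For net $i\in\{1,\dots,\Delta-1\}$, take all lattice lines in the large box on which $d-1$ coordinates equal $i$. Their union is connected and avoids the small boxes. Join each terminal of the net to the point $(i,\dots,i)$ of its gap cube, changing one coordinate at a time.

Along such a joining path, at least $d-1$ coordinates lie in $\{0,i\}$, or at least $d-1$ lie in $\{\Delta,i\}$, according to the starting corner. Two paths in one gap cube start at opposite corners. Since $2(d-1)>d$, the sets built for different nets are disjoint. Take spanning trees and count edges. ∎

Fix an integer $q$ with $q^p\ge4$, and put
$$\tau_i:=q^i,\qquad W_i:=\big((2q)^d/4\big)^i.$$
Links of level $i$ will have length $\tau_i$. Prices and biases are zero unless specified.

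**Level 0.** Take a box of side $\ell_0\in q\mathbb N$. Join its lower terminal to its upper terminal by a monotone lattice path of $L:=d\ell_0$ *random links*. Each has price $s$ and
$$w_e=X_e+1,\qquad\theta_e=X_e-\tfrac12,\qquad X_e\in\{0\}\cup[1,\infty).$$
The constant $L$ will be large, and $s>0$ will be small in terms of $L$.

**Level $i\ge1$.** Take $(2q)^d$ boxes of level $i-1$ and split them into four equal groups. Connect each group in parallel, and connect the four groups in series between the terminals of the large box. Every box is traversed from its lower to its upper terminal.

This requires five nets. Use Lemma 7.2 with $\tau=\tau_i$ and $\Delta=6q$, and give the new links capacity $W_i$. The side lengths satisfy
$$\ell_i=2q\,\ell_{i-1}+6q(2q+1)\tau_i\in\tau_{i+1}\mathbb N,\qquad\ell_i\le C_L(2q)^i.$$

**Circuits.** Let $J\ge1$ and $I:=3J$. A circuit has a ground net and one net for each $x\in\{\pm1\}^J$. Connect the ground to each $x$ by $J$ parallel boxes of level $I$, with their lower terminals grounded.

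Across each edge of the hypercube, connect a *bridge*. This is a box of side $\ell_I$ containing only a monotone $\tau_I$-lattice path between its terminals. One link of this path has price
$$s_*:=2\pi J^{-1/2}sL4^I.$$
Wire the nets by Lemma 7.2 with $\tau=\tau_{I+1}$, $\Delta=2^J+2$ and $a^d\le CJ2^J$. These wires and the bridges have capacity $J2^JW_I$. A circuit contains
$$n_0:=J2^JL(2q)^{dI}=J2^JL4^IW_I$$
random links.

Finally, place many circuits in an array with gaps $\tau_{I+2}$. We assign level $I$ to bridges, level $I+1$ to circuits, and level $I+2$ to the whole array.

**Lemma 7.3 (Size and admissibility).** *A circuit has volume $O_L(n_0)$, and its nonrandom links have total capacity $O_L(n_0)$. If $sL$ is small enough in terms of $p$ and $q$, then all prices lie in the allowed range. Moreover, every $u$ with $|\nabla_eu|\le s_e$ that vanishes on the ground nets then satisfies (7.1).*

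*Proof.* The side of a circuit is $O_L(a(2q)^I)$, which gives the volume bound. A box of level $i$ has $O_L(2^i)$ new links. Their total capacity is $O_L(2^{-i}(2q)^{di})$, which is an $O_L(2^{-i})$ multiple of the number of random links in that box. These contributions are summable in $i$. The top wires and the bridges have total capacity $O_L(J^28^J2^IW_I)=O_L(n_0)$.

The prices are allowed when $2\pi sL<1$, because $\tau_I^p\ge4^I$.

By induction, in a series-parallel box of level $i$, the function $u$ differs from its value at the lower terminal by at most $sL4^i$. On a bridge it takes only the values of the two adjacent nets. Hence $|u|\le sL4^I$ everywhere, and $u$ oscillates by at most $2sL4^i$ in any box of level $i\le I+2$.

Let $e$ have level $i$, and let $y$ be a node other than its endpoints. Let $i'\ge i$ be the level of the smallest box containing both. There are three cases.

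- If $i'>i$, then $y$ is at distance at least $\tau_{i'}$ from the box of level $i'-1$ containing $e$.
- If $i'=i$ and $y$ is a $\tau_i$-lattice point or lies in a sub-box disjoint from $e$, then $|m_e-y|\ge\tau_i$.
- Otherwise $i'=i$ and $y$ lies in a sub-box that $e$ meets at a terminal $z$. This terminal is the point of the sub-box nearest to $m_e$, and $|y-z|\ge\tau_{i-1}$. Hence $|m_e-y|^2\ge\tau_i^2(\frac14+q^{-2})$.

Since $t_e=\tau_i/2$, each case gives $|m_e-y|^p-t_e^p\ge c_{p,q}\,4^{i'}$. So (7.1) holds once $2sL\le c_{p,q}$. ∎

### 7.3 Proof of Theorem 2.4

We use Lemma 6.1 twice. The first use hides a function $b$ on the hypercube in the random links. The second hides whether $b$ varies slowly in all coordinates or depends on only a small fraction of them.

**The priors.** Let $\nu_0,\nu_1$ be given by Lemma 6.1 with parameters $(2,1/10)$, constant $H$, and order
$$k:=\lceil C_1\log N/g\rceil.$$
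Let $\nu_0',\nu_1'$ have parameters $(R,\epsilon)$, constant $H'$, and order $g$. The constants $R,\epsilon,C_1$ are chosen below. Put $J:=\lceil H'g^2\rceil$, enlarging $H'$ so that $J\ge16$ and $J\ge2\int y^2\,d\nu_i'$.

Under prior $i\in\{0,1\}$, the circuits are independent. In each circuit draw independent $Y_1,\dots,Y_J\sim\nu_i'$. Choose $\alpha_j\in[-\pi,\pi]$, with independent uniform signs, so that $\sin^2(\alpha_j/2)=Y_j/J$. Then $|\alpha_j|\le\pi\sqrt{Y_j/J}$. Define
$$b(x):=\sin\Big(\sum_j\alpha_jx_j\Big),\qquad x\in\{\pm1\}^J.$$
This function is odd, so $\sum_xb(x)=0$. Given $b$, let the variables $X_e$ be independent, with
$$X_e\sim\tfrac{1+b(x)}2\,\nu_0+\tfrac{1-b(x)}2\,\nu_1$$
in the boxes attached to $x$.

The conditional mean of $X_e$ does not depend on $b$. Hence the $X_e$ are uncorrelated, and $\mathbb ET_*$ is the same under both priors. Put $\beta:=\nu_1\{0\}\ge2/5$. Then
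$$\mathbb E[\operatorname{sign}\theta_e\mid b]=1-\beta+\beta b(x).$$
The quantity $\mathbb E[|\theta_e|\mid b]$ is affine in $b(x)$, so its average over $x$ is a constant $\bar\theta$.

Set $\lambda:=(200Hk)^{-1}$ and use $\lceil N/(\lambda n_0)\rceil$ circuits. Since $n_0\le e^{Cg^2}=N^{o(1)}$, the total number $n$ of random links satisfies $n\asymp Nk$. After multiplication by $\lambda$, each of the two measures has mass at least $2\lambda n\ge2N$.

**Indistinguishability.** The masses of a random link are affine in $X_e$, with nonnegative coefficients, and the coefficients of $X_e$ sum to $4$. So the Poisson observations can be simulated from independent counts $\mathrm{Poi}(4\lambda X_e)$.

Given $b$, the counts of one circuit have law
$$\bigotimes_e\big(\bar\rho+b(x_e)\rho\big).$$
Here $x_e$ is the vertex to which $e$ is attached, $\bar\rho$ is a probability measure, and $\|\rho\|_1\le e^{-k}$.

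Expand this product. The expectation of a product of $l$ values of $b$ is a linear combination of terms $\prod_j\mathbb E\cos(l_j\alpha_j)$ with $|l_j|\le l$. Each $\cos(l_j\alpha_j)$ is a polynomial of degree at most $l$ in $Y_j$. All terms with $l\le g$ therefore agree under the two priors.

The remaining terms differ in $\ell_1$ by at most $2\sum_{l>g}(n_0e^{-k})^l$. Since $g^3\le\log N$, we have $k\ge C_1g^2$. For large $C_1$ the sum is thus at most $4e^{-kg/2}\le N^{-3}$. Summing over the circuits bounds the total variation distance by $1/N$.

**The cost under prior 0.** Put
$$b'(x):=\sin\Big(\sum_{j:Y_j=1}\alpha_jx_j\Big).$$
This function changes by at most $2\pi J^{-1/2}$ along a hypercube edge. Also $\mathbb E|b(x)-b'(x)|^2\le\pi^2\epsilon$.

Consider a level-0 path attached to $x$. Starting from the numbers $\operatorname{sign}\theta_e$, move them in a common direction to obtain $v_e\in[-1,1]$ with
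$$\sum_ev_e=L\big(1-\beta+\beta b'(x)\big).$$
The total change $V:=\sum_e|v_e-\operatorname{sign}\theta_e|$ satisfies $\mathbb EV\le\sqrt L+\pi L\sqrt\epsilon$.

Set $\nabla_eu=sv_e$ on the random links. Let $u$ be constant along links of price zero, and let it vanish on the grounds. Parallel boxes have equal total increments, so $u$ is well defined. Its value on net $x$ is $sL4^I(1-\beta+\beta b'(x))$, so its increment across a bridge is at most $s_*$.

On each level-0 path, Cauchy–Schwarz gives
$$\mathbb E\sum_e\big(|\theta_e|-\theta_ev_e\big)\le\Big(\mathbb E\sum_e\theta_e^2\Big)^{1/2}(2\,\mathbb EV)^{1/2}\le CL\big(L^{-1/4}+\epsilon^{1/4}\big),$$
with $C$ absolute. Lemmas 7.1 and 7.3 yield
$$\mathbb E_0(\widetilde T-T_*)\ge sn\big(\bar\theta-CL^{-1/4}-C\epsilon^{1/4}\big).\tag{7.2}$$

**The cost under prior 1.** Send flow $\phi_e=b(x)/2$ through every level-0 path attached to $x$. Since $|\phi_e|\le\frac12\le|\theta_e|$,
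$$|\theta_e-\phi_e|=|\theta_e|-\phi_e\operatorname{sign}\theta_e\le w_e.$$
The expected cost of the random links is therefore $sn(\bar\theta-\frac\beta2\mathbb Eb^2)$, where
$$\mathbb Eb^2=\tfrac12\big(1-(\mathbb E\cos2\alpha_1)^J\big).$$
We have $\cos2\alpha_1=1-8Y_1/J+8Y_1^2/J^2$ and $1\le\mathbb EY_1\le2$. By the choice of $J$, it follows that $0\le\mathbb E\cos2\alpha_1\le1-4/J$. Hence $\frac\beta2\mathbb Eb^2\ge0.09$.

Net $x$ receives flow $JW_Ib(x)/2$, and these amounts sum to zero. Close the circulation by a cheapest flow on the hypercube. By duality, the total absolute flow across bridges is
$$\frac{JW_I}2\sup_f\sum_xf(x)b(x),$$
where $f$ ranges over the functions that are $1$-Lipschitz for Hamming distance.

The function $b$ depends only on the coordinates in $S:=\{j:Y_j\ne0\}$, so we may average $f$ over the others. Efron–Stein then gives $\operatorname{Var}f\le|S|/4$ under the uniform measure. The supremum is thus at most $2^J\sqrt{|S|}/2$, and the bridges cost at most $\frac\pi2sn_0\sqrt{|S|/J}$ per circuit.

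All capacities are respected. A box of level $i$ carries total flow at most $W_i/2$, and the cheapest hypercube flow splits into simple paths of total weight at most $J2^JW_I/4$. Since $\mathbb E|S|\le J(1/R+\epsilon)$, Lemma 7.1 gives
$$\mathbb E_1(\widetilde T-T_*)\le sn\Big(\bar\theta-0.09+\tfrac\pi2\sqrt{1/R+\epsilon}\Big).\tag{7.3}$$

**Normalization.** Choose $L$ and $R$ large and $\epsilon$ small. Then choose $s$ as in Lemma 7.3, and finally $C_1$. Inequalities (7.2) and (7.3) give
$$\mathbb E_0\widetilde T-\mathbb E_1\widetilde T\ge sn/20.$$

By Lemma 7.3, a dilation by some $h\asymp n^{-1/d}$ fits the array into the unit cube. The total mass $Z=2\sum_ew_e$ has variance $O(n)$ and the same mean $\bar Z\asymp n$ under both priors. The normalized cost is $T=h^p\widetilde T/Z$.

Transport within the links shows that $\widetilde T/Z\le\Theta:=\tau_{I+1}^p\le e^{Cg^2}$. Consequently
$$\mathbb E_i\big|\widetilde T/Z-\widetilde T/\bar Z\big|\le\Theta\,\mathbb E_i|1-Z/\bar Z|\le C\Theta n^{-1/2}.$$
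Lemma 6.2 now yields
$$2\,\mathfrak R_N(\delta)\ge h^p\big(c-2\delta\Theta-C\Theta N^{-1/2}\big).$$
The last term tends to zero uniformly in $g\le(\log N)^{1/3}$. The middle term is at most $c/2$ when $\delta\le e^{-C'g^2}$ with $C'$ large. Since $h^p\asymp(g/(N\log N))^{p/d}$, the theorem follows. ∎

## Conclusion

For concave powers with $d>2p$, the $N\log N$ law holds at every fixed relative tolerance in $(0,1)$, and its upper bound holds pair by pair. For $d\ge3$ the law fails at tolerance zero.

We have not determined the exact order of $\mathfrak R_N(0)$. Nor have we determined the best dependence on $\delta$: for $d\ge3$ and small $\delta$, our bounds on the constant are of orders $(\log(1/\delta))^{p/(2d)}$ and $e^{C/\delta}$. The relative-error law for $W_1$ is also outside this argument, because the sum in Lemma 3.1 acquires a logarithm at $p=1$.
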